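# Limits of improving Group Lasso by convex penalties for high-dimensional categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowakowski, Pokarowski, Rejchel and Sołtys merge levels of factors by clustering Group Lasso estimates. They note that their assumptions fail when the active factors have more parameters than there are observations. We determine how far this limit can be moved by changing the convex penalty. We consider $n$ observations of $r$ independent, uniformly distributed factors with $K$ levels. The $s$ active factors share a fixed distribution of effects with finitely many values, and $s,K,r/s\to\infty$ under a mild growth condition, with $n/(sK)\to\alpha$. The Group Lasso is inconsistent in relative squared error if $\alpha<2$. For an explicit constant $\kappa<2$, every convex penalty that vanishes only at zero and ignores the labels of levels and factors is inconsistent if $\alpha<\kappa$, while one such penalty is consistent if $\alpha>\kappa$. We obtain $\kappa\approx0.77$ for two equal clusters of levels and $\kappa\approx1.08$ for three equal, equally spaced clusters. A stabilized fusion penalty built from normal scores, whose weights do not depend on the effects, is consistent above about $0.84$ and $1.17$, respectively.

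## 1 Introduction

A factor with $K$ levels contributes about $K$ parameters to a linear model, even if its levels have only two or three distinct effects. A model with $s$ active factors therefore has about $sK$ parameters before levels are merged, and of order $s$ afterwards. It is natural to ask how much of this reduction a convex method can turn into a smaller sample size.

The question arises in the PDMR algorithm of Nowakowski et al. [15]. PDMR computes the Group Lasso [24] and clusters the estimated effects within each factor, so its guarantee rests on a bound for the estimation error of the first step. The authors suggest that better weights may improve this step. They also remark that their Setting 6, with $s=25$, $K=24$ and $n=500<sK$, is outside their assumptions. One could replace the Group Lasso by a convex fusion penalty, such as CAS-ANOVA [5]. Recent work has turned instead to nonconvex penalties [20] and integer programming [3].

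Sharp results on convex penalties mostly concern Gaussian designs. There the threshold of the Group Lasso is known [8, 19], and it tends to $2sK$ for long groups of which few are active. A two-valued vector can be recovered from half as many observations as it has coordinates [13]. The convex hull of the candidate signals is the natural relaxation [7, 22], and its threshold is a statistical dimension [1]. The closest work is by Celentano and Montanari [6], who bound the error of convex penalties from below for Gaussian designs with $n$ proportional to the dimension. Their penalties are invariant under all permutations of coordinates, which excludes the Group Lasso and fusion within factors.

Gaussian results have been transferred to designs with independent entries [16]. For the Lasso and ridge they have also been transferred to subgaussian designs with dependent blocks of size $o((n/\log n)^{1/5})$ [11]. Neither result covers indicator matrices of factors with many levels.

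We work directly with independent, uniformly distributed factors, and assume that the active ones share a distribution of effects. Let $n/(sK)\to\alpha$ in the regime of Section 2. Our contributions are as follows.

1. If $\alpha<2$, the weighted Group Lasso of [15] is inconsistent for every tuning parameter and every fixed power in the weights proposed there (Theorem 1).

2. If $\alpha<\kappa$, every label-invariant convex penalty vanishing only at zero is inconsistent, even if it is chosen after seeing the data (Theorem 2). Proposition 1 gives a formula for $\kappa$. It shows that $\kappa$ approaches 2 exactly when the distribution of effects approaches the normal law.

3. The bound is sharp: for every $\alpha>\kappa$ one such penalty is consistent (Theorem 3). The same theorem covers a normal-scores penalty whose weights do not depend on the effects. In the examples of Section 4 its constant is within about 10% of $\kappa$.

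The next two sections describe the model and state the results. We then evaluate the constants for the effects used in [15]. Proofs are in the supplementary materials.

## 2 Linear models and the estimators

We observe $r$ factors with levels $1,\dots,K$ on $n$ objects. The levels $l_{ik}$, $i\le n$, $k\le r$, are independent and uniform. Let $p=rK$, and let $X$ be the $n\times p$ matrix whose column $x_{j,k}$ indicates level $j$ of factor $k$. The response is
$$y=\mathring\beta_0\mathbf 1+X\mathring\beta+\varepsilon. \tag{1}$$
The errors are independent of each other and of $X$, and $\mathbb E e^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all $u$ and a fixed $\sigma\ge0$. Each block of $\mathring\beta=(\mathring\beta_1,\dots,\mathring\beta_r)$ lies in $H=\{b\in\mathbb R^K:\sum_jb_j=0\}$.

Fix $d\ge2$, values $a_1<\dots<a_d$ and positive proportions $\pi_1,\dots,\pi_d$ summing to one. We normalize them so that $\sum\pi_ma_m=0$ and $\sum\pi_ma_m^2=1$. The following conditions are assumed throughout.

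**(A1)** For $k\le s$, the block $\mathring\beta_k$ equals $a_m$ on exactly $\pi_mK$ levels, $m=1,\dots,d$. The partition may depend on $k$. For $k>s$, $\mathring\beta_k=0$. The number $K$ is even.

**(A2)** We have $s,K,r/s\to\infty$, $\;n/(sK)\to\alpha\in(0,\infty)$ and $\log^3p=o(\min(s,K))$.

In particular, $p/n\to\infty$.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The abbreviation w.h.p. means with probability tending to one. The relative error of $b\in H^r$ and its part on the active factors are
$$R(b)=\frac{\|b-\mathring\beta\|^2}{sK},\qquad R_S(b)=\frac1{sK}\sum_{k\le s}\|b_k-\mathring\beta_k\|^2.$$
Thus $R(b)$ is the excess prediction risk divided by the variance of the signal. We call $\hat\beta$ *consistent* if $R(\hat\beta)\to0$ in probability. A lower bound on $R_S$ also bounds $R$ and the squared $\ell_\infty$ error.

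Let $\Delta=\min_m(a_{m+1}-a_m)$, and let $\pi_{\min},\pi_{\max}$ be the extreme proportions. The random variable $B$ equals $a_m$ with probability $\pi_m$, and $G\sim N(0,1)$ is independent of $B$. The normal density and distribution function are $\phi$ and $\Phi$. We write $F_V^{-1}$ for the quantile function of a random variable $V$, and $F_b^{-1}$ for the empirical quantile function of $b\in\mathbb R^K$. All integrals are over $(0,1)$. The vector $g=(g_1,\dots,g_r)$ is standard normal in $\mathbb R^p$. Finally,
$$\mathcal B(C)=\Big\{h\in H^r:\ |h|_\infty\le C,\ \sum_k|h_k|_\infty\le Cs\Big\}.$$

### 2.2 The estimators

**Group Lasso.** The coding in [15] uses reference levels and places the intercept in the first factor. A pair $(b_0,b)\in\mathbb R\times H^r$ corresponds to the vector $\gamma=\gamma(b_0,b)$ with
$$\gamma_k=b_k-b_{1,k}\mathbf 1\quad(k\ge2),\qquad \gamma_1=b_1+\Big(b_0+\sum_{k\ge2}b_{1,k}\Big)\mathbf 1,$$
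so that $X\gamma=b_0\mathbf 1+Xb$. Put $\mathring\gamma=\gamma(\mathring\beta_0,\mathring\beta)$. The estimator $\hat\gamma$ of [15] minimizes, over such vectors,
$$\frac1{2n}\|y-X\gamma\|^2+\lambda\sum_k\|W_k\gamma_k\|,\qquad W_k=\operatorname{diag}(\|x_{j,k}\|^q)_{j\le K}. \tag{2}$$

**General convex penalties.** Let $\mathcal G$ be the group generated by permutations of factors and permutations of levels within a factor. A penalty $J:H^r\to[0,\infty]$ is *admissible* if it is convex, $\mathcal G$-invariant, and vanishes at $0$ and nowhere else. We consider minimizers $\hat\beta$ of
$$\frac1{2n}\|y-b_0\mathbf 1-Xb\|^2+J(b),\qquad b\in H^r, \tag{3}$$
where $b_0$ is either free or set to the mean $\bar y$. Invariance expresses that the labels are nominal. The Lasso, ridge, Group Lasso, Sparse Group Lasso and all-pairs fusion penalties on $H^r$ are admissible when their weights are equal.

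**Score penalties.** Let $\mathcal W$ be a fixed set of nondecreasing functions on $(0,1)$, bounded in $L^2$. For fixed $\eta>0$ and $b\in H$, put
$$N_{\mathcal W}(b)=\sup_{w\in\mathcal W}\int wF_b^{-1},\qquad N(b)=N_{\mathcal W}(b)+\eta|b|_\infty .$$
For fixed $M\ge\max_m|a_m|$, define
$$\hat\beta_{\mathcal W}\in\arg\min_{b\in H^r,\ |b|_\infty\le M}\ \frac1{2n}\|y-\bar y\mathbf 1-Xb\|^2+\lambda\sum_kN(b_k). \tag{4}$$
By the rearrangement inequality, $\int wF_b^{-1}$ is the maximum of a linear form over the permutations of $b$. It is therefore convex and nonnegative on $H$, and the penalty in (4), including the constraint, is admissible. The constants $\eta$ and $M$ stabilize the estimator by excluding a few very large coefficients.

The choice $\mathcal W=\{\Phi^{-1}\}$ gives the *normal-scores penalty*
$$N_{\mathcal W}(b)=\sum_{j=1}^{K-1}\phi\big(\Phi^{-1}(j/K)\big)\,\big(b_{(j+1)}-b_{(j)}\big), \tag{5}$$
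where $b_{(1)}\le\dots\le b_{(K)}$ are the sorted effects. It belongs to the family of clustering penalties of Bach [2]. Normal quantiles also serve as weights in SLOPE [4], where they multiply sorted absolute values.

## 3 Statistical properties of convex penalties

We first define the constant $\kappa$. Let $\mathcal C$ be the cone of square integrable functions $V$ of $(G,B)$ that are ordered like $B$. This means that for some $-\infty=\tau_0<\tau_1\le\dots\le\tau_{d-1}<\tau_d=\infty$,
$$\tau_{m-1}\le V\le\tau_m\quad\text{a.s. on }\{B=a_m\},\qquad m=1,\dots,d.$$
Such a variable satisfies $\mathbb E VB=\int F_V^{-1}F_B^{-1}$. Put
$$\rho=\int\Phi^{-1}F_B^{-1},\qquad \kappa=\min\big\{\mathbb E(G-V)^2:\ V\in\mathcal C,\ \mathbb E VB\ge\rho\big\}. \tag{6}$$
The number $\rho\in(0,1)$ is the correlation in the normal quantile plot of the effects.

Definition (6) follows the usual recipe for a statistical dimension [1, 7], with $V$ in the role of a subgradient on an active factor. Invariance under permutations of levels forces it to be ordered like the effects. Invariance under permutations of factors forces it to match the effects at least as well as sorted noise on an inactive factor does.

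**Proposition 1.** *The minimum in (6) is attained at some $V_*$. With $\Psi(x)=\mathbb E(G-x)_+^2$,*
$$\kappa=\max_{t\ge0}\ \min_{\tau_1\le\dots\le\tau_{d-1}}\Big\{2t\rho-t^2+\sum_{m<d}\big[\pi_m\Psi(\tau_m-ta_m)+\pi_{m+1}\Psi(ta_{m+1}-\tau_m)\big]\Big\}. \tag{7}$$
*Moreover,* $\ \max\{\rho^2,\ 1+\rho^2-12\pi_{\max}^{1/6}\}\le\kappa\le1+\rho^2<2.$

The squared Wasserstein distance between $B$ and $G$ is $2-2\rho$. Hence, along a sequence of distributions of effects, $\kappa\to2$ if and only if $B$ tends to $N(0,1)$ in law.

### 3.1 Estimation error of Group Lasso

Both lower bounds are proved by finding a vector that fits the data exactly and has a smaller penalty than every vector near the truth. The next lemma reduces this task to a Gaussian calculation.

**Lemma 1.** *Fix an integer $L\ge2$ and $C,c>0$. Let $\mathcal Q\subset H^r$ be nonrandom compact convex sets whose elements satisfy $|b|_\infty\le C$ and $b_k=0$ for $k>Ls$. Suppose that w.h.p.*
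$$\max_{b\in\mathcal Q}\big\{\langle g,b-\mathring\beta\rangle-\sqrt n\,\|b-\mathring\beta\|\big\}\ge cn. \tag{8}$$
*Then for every fixed $\theta>0$, w.h.p. there is $b^*\in\mathcal Q+\mathcal B(\theta)$ with $Xb^*=y-\bar y\mathbf 1$.*

A comparison with a Gaussian design gives only an approximate fit, which is not enough when the penalty is very small. We obtain an exact fit by absorbing the residual into the remaining inactive factors.

**Theorem 1.** *Assume (A1), (A2), $|\mathring\beta_0|=O(s)$ and $\alpha<2$, and fix $q\in\mathbb R$. There is $c>0$ such that w.h.p., for all $\lambda>0$, every minimizer of (2) satisfies*
$$\sum_{k\le s}\|\hat\gamma_k-\mathring\gamma_k\|^2\ge c\,sK .$$
*Likewise, $R_S(\hat\beta)\ge c$ for every minimizer of (3) with $J(b)=\lambda\sum_k\|W_kb_k\|$.*

The condition on $\mathring\beta_0$ holds whenever $|\mathring\gamma|_\infty$ is bounded. For orthogonal designs, [15, Lemma 1] gives the $\ell_\infty$ rate $\sqrt{K\log p/n}$, which tends to zero under (A2). Our design is w.h.p. almost orthogonal in the sense of that paper, since distinct columns have inner products $o(n/K)$. Nevertheless, for $\alpha<2$ the error stays bounded away from zero, even without noise.

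### 3.2 A lower bound for all admissible penalties

We now state the main result.

**Theorem 2.** *Assume (A1), (A2) and $\alpha<\kappa$. There is $c>0$ such that w.h.p. the following holds simultaneously for all admissible $J$: every minimizer of (3) satisfies*
$$R_S(\hat\beta)\ge c .$$
*On the same event, this remains true if $J$ is replaced by any function $\tilde J$ with $J\le\tilde J\le(1+c)J$.*

The event does not depend on $J$. Thus the penalty may be selected by cross-validation, or by an oracle that knows $\mathring\beta$. The last sentence covers weights given by powers of level counts, because these counts are uniformly $(1+o_P(1))n/K$. It does not cover adaptive weights computed from a pilot estimator.

The proof uses the polytope $P=\operatorname{conv}(\mathcal G\mathring\beta)$. Lemma 1 gives an exact fit in a strictly smaller multiple of $P$. If $\hat\beta$ were close to $\mathring\beta$, averaging over relabellings would show that $J\le J(\hat\beta)$ on a multiple of $P$ close to $P$. The exact fit would then have a smaller penalty than $\hat\beta$.

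### 3.3 Sharpness of the lower bound

**Theorem 3.** *Assume (A1), (A2), $\lambda\to0$ and $\lambda s\to\infty$. Let $\Phi^{-1}\in\mathcal W$. Let $V\in\mathcal C$ be such that $F_V^{-1}$ belongs to $\mathcal W$ and maximizes $\int wF_B^{-1}$ over $w\in\mathcal W$. If*
$$\sqrt\alpha>\sqrt{\mathbb E(G-V)^2}+\eta/\sqrt{\pi_{\min}}, \tag{9}$$
*then $\hat\beta_{\mathcal W}$ is consistent.*

There are three cases of interest. In each of them $\eta$ is taken small enough for (9).

**(a) An optimal penalty.** Take $\mathcal W=\{\Phi^{-1},F_{V_*}^{-1}\}$ and $V=V_*$. We obtain consistency for every $\alpha>\kappa$, so the constant in Theorem 2 cannot be increased. This penalty uses the distribution of effects, but neither $s$ nor the partitions.

**(b) Normal scores.** Take $\mathcal W=\{\Phi^{-1}\}$, and on $\{B=a_m\}$ put
$$V=\Phi^{-1}\big(\pi_1+\dots+\pi_{m-1}+\pi_m\Phi(G)\big).$$
Then $V\sim N(0,1)$ and $V\in\mathcal C$. We obtain consistency for $\alpha>\kappa_N:=2-2\,\mathbb E GV$. Since $V$ increases strictly with $G$, we always have $\kappa_N<2$.

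**(c) Stabilized Group Lasso.** If $\mathcal W$ consists of all nondecreasing functions with $L^2$ norm at most one, then $N_{\mathcal W}(b)=\|b\|/\sqrt K$. The choice $V=B$ gives consistency for $\alpha>2$.

In each case only $o_P(sK)$ of all $p$ coefficients have an error above $\Delta/4$. Finally, the barrier at $\kappa$ does not come from a lack of information.

**Proposition 2.** *Assume (A1) and (A2). For every $\alpha>0$, a minimizer of $\|y-\bar y\mathbf 1-Xb\|$ over the finite set $\mathcal G\mathring\beta$ is consistent.*

## 4 Numerical values

For $d$ equal and equally spaced clusters, the inner minimum in (7) is attained at $\tau_m=t(a_m+a_{m+1})/2$. Therefore
$$\kappa=\max_{t\ge0}\big\{2t\rho-t^2+2(1-1/d)\Psi(t\Delta/2)\big\}.$$
The table gives approximate values obtained from (7) and by quadrature. No proof depends on them. The settings are those of [15].

| Proportions (equally spaced values) | Optimal constant $\kappa$ | Normal scores $\kappa_N$ (sufficient) | Group Lasso (necessary) |
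|---|---|---|---|
| $1/2,\ 1/2$ | 0.77 | 0.84 | 2 |
| $2/3,\ 1/3$ (Setting 6) | 0.72 | 0.78 | 2 |
| $1/3,\ 1/3,\ 1/3$ (first factors of Setting 1) | 1.08 | 1.17 | 2 |
| $1/4,\ 1/4,\ 1/4,\ 1/4$ (Setting 3) | 1.25 | 1.34 | 2 |

In Setting 6 we have $n/(sK)\approx0.83$. In our asymptotic regime this ratio is far too small for the Group Lasso, but it suffices for normal scores. We make no finite-sample claim for $K=24$.

With three equal, equally spaced clusters, no admissible penalty is consistent even at $n=sK$, although the merged model has only $2s+1$ parameters. As the number of such clusters grows, Proposition 1 gives $\kappa\to1+3/\pi\approx1.95$.

## 5 Conclusions

Under (A1) and (A2), the sharp sample size for consistency over admissible convex penalties is $\kappa sK$, while the Group Lasso needs at least $2sK$. Weights based on level counts do not lower the second requirement. A penalty on sorted effects does, and for the two-cluster examples it reduces the sample size below the number of active parameters.

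The results concern the accuracy of the first step of a two-step procedure. They do not say that active factors cannot be detected below $\kappa$, or that a nonconvex second step must fail. Theorem 3 gives consistency in relative $\ell_2$ error and does not give exact partitions. The constant 2 is shown to be sufficient only for the stabilized Group Lasso. Dependent factors and unequal distributions of effects remain open.

# Supplementary materials

## A Missing proofs

Gordon's inequality (16) and Lemmas 2 and 3 are given in Section B. We write $\Gamma$ for an $n\times p$ standard Gaussian matrix and put $\tilde X=\Gamma/\sqrt K$. To *centre* a block means to project it on $H$. To *round a vector randomly* to a grid means to move its coordinates independently to adjacent grid points, preserving their means.

Put $z=y-\bar y\mathbf 1=X\mathring\beta+e$. The vector $e$ depends only on the errors and the active factors. Since $\mathbb E(\bar y-\mathring\beta_0)^2\le(s+\sigma^2)/n\to0$,
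$$\|e\|^2=O_P(n),\qquad |e|_\infty=O_P(\sqrt{\log n}). \tag{10}$$
We also use
$$\max_{k\le r}\int|F_{g_k}^{-1}-\Phi^{-1}|=o_P(1). \tag{11}$$
Indeed, each integral is a $K^{-1/2}$-Lipschitz function of $g_k$ whose mean tends to zero. Gaussian concentration and $\log r=o(K)$ give (11).

### A.1 Proof of Proposition 1

Let $\mathcal D$ be the convex cone of variables
$$D=\sum_{m<d}\big[f_m(G)\mathbb 1\{B=a_m\}-f'_m(G)\mathbb 1\{B=a_{m+1}\}\big], \tag{12}$$
where $f_m,f_m'$ are bounded nonnegative functions with $\pi_m\mathbb E f_m(G)=\pi_{m+1}\mathbb E f'_m(G)$. We have $\mathbb E DV\le0$ for all $D\in\mathcal D$ exactly when, for each $m<d$, the essential supremum of $V$ on $\{B=a_m\}$ is at most its essential infimum on $\{B=a_{m+1}\}$. Thus $\mathcal C$ is the polar cone of $\mathcal D$. It is closed and convex, and its polar is the $L^2$ closure $\overline{\mathcal D}$.

Let $V_t$ be the projection of $G+tB$ on $\mathcal C$, and put $D_t=G+tB-V_t$. Then $D_t\in\overline{\mathcal D}$ and $\mathbb E D_tV_t=0$. As $B\in\mathcal C$, we have $\mathbb E D_tB\le0$, that is, $\mathbb E V_tB\ge t$. By continuity there is a smallest $t_*\ge0$ with $\mathbb E V_{t_*}B\ge\rho$. Write $V_*,D_*$ for the corresponding variables. Then $t_*(\mathbb E V_*B-\rho)=0$.

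For every $V$ and $t$,
$$\mathbb E(G-V)^2-2t(\mathbb E VB-\rho)=\mathbb E(G+tB-V)^2+2t\rho-t^2 .$$
For fixed $\tau$, the right side is minimized by clipping $G+ta_m$ to $[\tau_{m-1},\tau_m]$. Hence its minimum over $\mathcal C$ is the inner minimum in (7). For $t\ge0$ this is at most $\mathbb E(G-V)^2$ for every $V$ feasible in (6), with equality for $(t_*,V_*)$. This proves (7) and the optimality of $V_*$. We record that
$$\kappa=\mathbb E(D_*-t_*B)^2=\mathbb E(G-V_*)(D_*-t_*B)=\mathbb E GD_*+t_*\rho . \tag{13}$$

The feasible point $V=\rho B$ gives $\kappa\le1+\rho^2$. Also $\rho\le\mathbb E(V_*-G)B\le\sqrt\kappa$.

For the remaining bound, note that $\rho^2\le\mathbb E V_*^2\le(1+\sqrt2)^2$. Let $V^T$ be $V_*$ clipped to $[-T,T]$. On the events $\{B=a_m\}$ it takes values in intervals of total length at most $2T$. Hence $\mathbb E\operatorname{Var}(V^T|B)\le\pi_{\max}T^2$, and so $\mathbb E GV^T\le T\sqrt{\pi_{\max}}$. Hölder's and Markov's inequalities give
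$$\mathbb E G(V_*-V^T)\le3^{1/4}(\mathbb E V_*^2)^{1/2}\,\mathbb P(|V_*|>T)^{1/4}\le5T^{-1/2}.$$
Take $T=\pi_{\max}^{-1/3}$ and use $\kappa=1+\mathbb E V_*^2-2\mathbb E GV_*$. ∎

### A.2 Proof of Lemma 1

*Step 1: an exact fit for the Gaussian design.* Apply (16) with the unit sphere as $\mathcal U$ and $\mathcal V=\mathcal Q-\mathring\beta$. We have $\|g'\|=\sqrt n+O_P(1)$, and elements of $\mathcal V$ have norm $O(\sqrt n)$. By (8), the auxiliary min-max in (16) is positive w.h.p. Thus, w.h.p., $\max_{v\in\mathcal V}u^T\Gamma v\ge0$ for every $u$. Since $\Gamma\mathcal V$ is compact and convex, there is $h\in\mathcal V$ with $\tilde Xh=0$.

*Step 2: an approximate fit for $X$.* Fix $\delta>0$ with $2L\delta^2\le1$. Round the first $Ls$ blocks of $h$ randomly to $\delta\mathbb Z^K$ and centre them. Call the result $h'$. Let $\mathcal N$ be the nonrandom set of all possible results, as $h$ ranges over $\mathcal V$. Then $\log|\mathcal N|=O(n)$, $\mathcal N\subset\mathcal B(C')$ for a constant $C'$, and
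$$\mathring\beta+\mathcal N\subset\mathcal Q+\mathcal B(2L\delta).$$

W.h.p. every row of $\tilde X$ has squared norm at most $2Ls$ on the first $Ls$ blocks. Put $\psi=\cosh-1$. Hoeffding's lemma, applied to the rounding errors, gives for every $i$
$$\mathbb E\big[\psi\big((\tilde Xh')_i/\sqrt s\big)\,\big|\,\tilde X\big]\le e^{L\delta^2/4}-1\le L\delta^2 .$$
Hence the minimum over $\mathcal N$ of the average of these terms is w.h.p. at most $L\delta^2$. By Lemma 2, the corresponding minimum for $X$ is w.h.p. at most $2L\delta^2$. Its minimizer $h''$ can be chosen as a function of the first $Ls$ factors, and it satisfies
$$\|Xh''\|^2\le4L\delta^2ns,\qquad|Xh''|_\infty\le\sqrt s\,\log(2n+2).$$

*Step 3: removing the residual.* The vector $w=e-Xh''$ is independent of the factors $k>Ls$. By (10) and (A2), w.h.p.
$$\|w\|/\sqrt K+|w|_\infty\sqrt{\log p}\le3\delta\sqrt{L\alpha}\;s .$$
Lemma 3, applied to these factors, gives $f\in\mathcal B(12\delta\sqrt{L\alpha})$ with $Xf=w$. The vector $b^*=\mathring\beta+h''+f$ satisfies $Xb^*=z$. It lies in $\mathcal Q+\mathcal B(\theta)$ if $\delta$ is small enough. ∎

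### A.3 Proof of Theorem 1

Put $J_0(b)=\sum_k\|b_k\|/\sqrt K$. By Chernoff's bound, all level counts are $(1+o_P(1))n/K$. The penalties in the theorem are therefore positive multiples of $(1+o_P(1))J_0$, uniformly in the argument.

Let $G_T$ be $G$ clipped to $[-T,T]$. Let $\bar g_k$ be $g_k$ clipped in the same way and then centred. For $t\in(0,1)$ and $\delta=(1-t)/2$, define
$$b_k=(1-\delta)\mathring\beta_k+\delta\bar g_k\quad(k\le s),\qquad b_k=\frac{\delta t}{L-1}\,\bar g_k\quad(s<k\le Ls),$$
and $b_k=0$ otherwise. By the law of large numbers, in probability,
$$\frac{\langle g,b-\mathring\beta\rangle}{\delta sK}\to(1+t)\,\mathbb E GG_T,\qquad \frac{\|b-\mathring\beta\|^2}{\delta^2sK}\to1+\Big(1+\frac{t^2}{L-1}\Big)\mathbb E G_T^2 .$$
Both limits tend to 2 as $t\uparrow1$ and $T,L\to\infty$. Since $2>\sqrt{2\alpha}$, we can fix $t,T,L$ so that the expression in (8) at $b$ is w.h.p. at least a positive multiple of $n$.

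By Hoeffding's inequality, $\|\bar g_k\|^2/K\to\mathbb E G_T^2<1$ and $\langle\bar g_k,\mathring\beta_k\rangle/K\to0$ in probability, uniformly in $k\le Ls$. As $\sqrt{(1-\delta)^2+\delta^2}\le1-\delta+\delta^2$, w.h.p.
$$s/3\le J_0(b)\le(1-\delta+\delta^2+\delta t)s=(1-\delta^2)s .$$

Next we pass to the reference coding. The numbers $\mu_k=\mathring\beta_0\|b_k\|/\sum_l\|b_l\|$ are bounded and sum to $\mathring\beta_0$. Let $u=(1,0,\dots,0)^T-\mathbf 1/K\in H$. Put $b'_1=b_1$ and
$$b'_k=b_k-\frac K{K-1}(b_{1,k}+\mu_k)\,u\qquad(k\ge2).$$
Each of the first $Ls$ blocks changes by $O(1)$ in Euclidean norm, and the other blocks remain zero. The expression in (8) therefore changes by $o_P(n)$. Moreover, $b'_{1,k}=-\mu_k$ for $k\ge2$, so $\gamma_k(\mathring\beta_0,b')=b'_k+\mu_k\mathbf 1$ for all $k$. It follows that
$$J_0(\gamma(\mathring\beta_0,b'))=\sqrt{\mathring\beta_0^2+J_0(b)^2}+o(s).$$
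On the other hand, Minkowski's inequality gives $J_0(\mathring\gamma)\ge(\mathring\beta_0^2+s^2)^{1/2}$. As $|\mathring\beta_0|=O(s)$, there are $c_1,C>0$ such that w.h.p. $b'$ belongs to the convex set
$$\mathcal Q=\big\{v\in H^r:\ |v|_\infty\le C,\ v_k=0\ (k>Ls),\ J_0(\gamma(\mathring\beta_0,v))\le J_0(\mathring\gamma)-3c_1s\big\}.$$

For $f\in\mathcal B(\theta)$ we have $J_0(\gamma(0,f))\le3\theta s$. Apply Lemma 1 with $\theta=c_1/4$ and put $\gamma^*=\gamma(\bar y,b^*)$. W.h.p., $X\gamma^*=y$ and $J_0(\gamma^*)\le J_0(\mathring\gamma)-2c_1s$.

A minimizer of (2) cannot have a larger penalty than an exact fit. Since $J_0(\mathring\gamma)=O(s)$, w.h.p. $J_0(\hat\gamma)\le J_0(\mathring\gamma)-c_1s$ for all $\lambda>0$. As $\mathring\gamma_k=0$ for $k>s$, the triangle inequality gives
$$\sum_{k\le s}\|\hat\gamma_k-\mathring\gamma_k\|\ge c_1s\sqrt K.$$
The first claim follows by the Cauchy–Schwarz inequality. For the second, repeat the argument with $b$ in place of $b'$ and with the constraint $J_0(v)\le(1-\delta^2)s$ in $\mathcal Q$. ∎

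### A.4 Proof of Theorem 2

*Step 1: the orbit polytope.* Let $\Pi$ be the convex hull of the permutations of $\mathring\beta_1$, and let $P=\operatorname{conv}(\mathcal G\mathring\beta)$. By Rado's theorem [18], a vector $v\in H$ lies in $\Pi$ if and only if, for each $j$, the sum of its $j$ largest coordinates is at most the corresponding sum for $\mathring\beta_1$.

The latter sum is concave in $j$, vanishes at $j=0$ and $j=K$, and has maximum $c_0K$, where $c_0=\mathbb E|B|/2$. It is thus at least $c_0\min(j,K-j)$. Consequently, $\Pi$ contains every $v\in H$ with $|v|_\infty\le c_0$.

For $t>0$ we have the implication
$$b_k\in t_k\Pi,\quad 0\le t_k\le t,\quad\sum_kt_k\le ts\qquad\Longrightarrow\qquad b\in tP. \tag{14}$$
Indeed, $(t_k/t)_k$ is a convex combination of indicators of sets with at most $s$ elements. A vector with blocks in $\Pi$ on such a set and zeros elsewhere lies in $P$, because $0\in\Pi$. In particular, $\mathcal B(\theta)\subset(\theta/c_0)P$.

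*Step 2: an exact fit inside the polytope.* By (13) and $\kappa>\sqrt{\alpha\kappa}$, we can fix $D\in\mathcal D$ close to $D_*$, a small $\theta>0$ and a large $L$ such that
$$A_1:=\mathbb E GD+t_*\rho\quad\text{and}\quad A_2:=\mathbb E\big(D-(t_*+\theta)B\big)^2+\frac{t_*^2}{L-1}$$
satisfy $A_1>\sqrt{\alpha A_2}$.

Write $D$ as in (12), and fix $k\le s$. For $m<d$, let $u_m\in\mathbb R^K$ have entries $f_m(g_{j,k})$ at the levels where $\mathring\beta_{j,k}=a_m$, and zeros elsewhere. Define $u'_m$ likewise from $f'_m$ and $a_{m+1}$. Scale down the one of these two vectors with the larger sum, so that their sums agree. Put $D^{(k)}=\sum_{m<d}(u_m-u'_m)\in H$.

By Hoeffding's inequality, the sums differed by $o_P(K)$ before scaling, uniformly in $k$. The entries are bounded, so scaling changes each vector by $o_P(\sqrt K)$ in Euclidean norm.

Fix $\delta>0$ so small that $t_0:=1-\delta(t_*+\theta)\ge1/2$ and $4\delta|D^{(k)}|_\infty<\Delta$ always holds. Let $v^{(k)}$ be the vertex of $\Pi$ ordered like $g_k$. Define
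$$b_k=t_0\mathring\beta_k+\delta D^{(k)}\quad(k\le s),\qquad b_k=\frac{\delta t_*}{L-1}\,v^{(k)}\quad(s<k\le Ls),$$
and $b_k=0$ otherwise.

For $k\le s$, the perturbation preserves the order between clusters. So if the set of the $j$ largest coordinates of $b_k$ meets cluster $m$, it contains all of cluster $m+1$. The sum of $D^{(k)}$ over this set is then nonpositive, and Rado's theorem gives $b_k\in t_0\Pi$. By (14), $b\in(1-c_1)P$ with $c_1=\delta\theta$.

The law of large numbers and (11) give, in probability,
$$\frac{\langle g,b-\mathring\beta\rangle}{\delta sK}\to A_1,\qquad\frac{\|b-\mathring\beta\|^2}{\delta^2sK}\to A_2 .$$
Hence (8) holds for $\mathcal Q=\{v\in(1-c_1)P:\ v_k=0\text{ for }k>Ls\}$. By Lemma 1 and Step 1, w.h.p. there is
$$b^*\in(1-c_1/2)P\quad\text{with}\quad Xb^*=z.$$
The rest of the proof is deterministic on this event.

*Step 3: comparison with an estimator.* Let $\hat\beta$ minimize (3) with penalty $\tilde J$, and suppose that $R_S(\hat\beta)<c<1$. Then $\hat\beta\ne0$. Comparison with $b=0$ shows that its penalty is finite, so $0<J(\hat\beta)<\infty$.

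Let $\bar b$ be the average of the images of $\hat\beta$ under the elements of $\mathcal G$ that fix $\mathring\beta$. Its inactive blocks vanish. At an active coordinate with true value $a_m$, it equals the mean of $\hat\beta$ over all $\pi_msK$ such coordinates. For small $c$ we therefore have
$$\mathring\beta-\bar b\in\mathcal B\big(\sqrt{c/\pi_{\min}}\big)\subset(c_1/4)P .$$
Put $\hat P=\operatorname{conv}(\mathcal G\hat\beta)$, which contains $\bar b$. Applying $\mathcal G$ and taking convex hulls, we obtain $P\subset\hat P+(c_1/4)P$. Comparing support functions gives $(1-c_1/4)P\subset\hat P$.

By convexity and invariance, $J\le J(\hat\beta)$ on $\hat P$. Since $J(0)=0$,
$$\tilde J(b^*)\le(1+c)J(b^*)\le(1+c)\,\frac{1-c_1/2}{1-c_1/4}\,J(\hat\beta)<\tilde J(\hat\beta)$$
if $c$ is small enough. The pair $(\bar y,b^*)$ has zero loss, which contradicts the minimality of $\hat\beta$. The choice of $c$ depends only on $c_0$, $c_1$ and $\pi_{\min}$. ∎

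### A.5 Proof of Theorem 3

Put $J(b)=\sum_kN(b_k)$ and $\hat h=\hat\beta_{\mathcal W}-\mathring\beta$. Let $\omega>0$ be the difference between the two sides of (9). The function $N$ is positively homogeneous and Lipschitz in $|\cdot|_\infty$, with a constant independent of $K$. In particular, $J(\mathring\beta)=O(s)$.

*Step 1: the basic inequality.* Compare the objective in (4) at $\hat\beta_{\mathcal W}$ and at $\mathring\beta$. By (10) and the conditions on $\lambda$,
$$J(\mathring\beta+\hat h)\le J(\mathring\beta)+o_P(s),\qquad\|X\hat h\|^2=o_P(ns).$$
Since $N\ge\eta|\cdot|_\infty$ and $|\hat h|_\infty\le2M$, there is $C\ge1$ with $\hat h\in\mathcal B(C)$ w.h.p.

*Step 2: a Gaussian bound.* We claim that, uniformly in $h\in\mathcal B(2C)$,
$$\langle g,h\rangle\le K\big[J(\mathring\beta+h)-J(\mathring\beta)\big]+(\sqrt\alpha-\omega)\sqrt{sK}\,\|h\|+o_P(sK). \tag{15}$$
By the rearrangement inequality and (11), w.h.p., for all $k>s$,
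$$\langle g_k,h_k\rangle/K\le\int\Phi^{-1}F_{h_k}^{-1}+\eta|h_k|_\infty\le N(h_k).$$

For $k\le s$, regard $V$ as a function of $(G,B)$ and put $v_{j,k}=V(g_{j,k},\mathring\beta_{j,k})$. The law of large numbers, applied within each cluster, gives
$$\sum_{k\le s}\int|F_{v_k}^{-1}-F_V^{-1}|=o_P(s),\qquad\sum_{k\le s}\|g_k-v_k\|^2=sK\,\mathbb E(G-V)^2+o_P(sK),$$
and $\sum_{k\le s}\langle v_k,\mathring\beta_k\rangle=sK\,\mathbb E VB+o_P(sK)$. By the assumption on $V$, we have $\mathbb E VB=N_{\mathcal W}(\mathring\beta_k)$. Since $F_V^{-1}\in\mathcal W$, every $b\in H$ satisfies
$$\langle v_k,b\rangle/K\le N_{\mathcal W}(b)+|b|_\infty\int|F_{v_k}^{-1}-F_V^{-1}| .$$
Taking $b=\mathring\beta_k+h_k$ and summing, we obtain
$$\sum_{k\le s}\langle v_k,h_k\rangle\le K\sum_{k\le s}\big[N_{\mathcal W}(\mathring\beta_k+h_k)-N_{\mathcal W}(\mathring\beta_k)\big]+o_P(sK).$$

Averaging over the cluster with the largest $|a_m|$ shows that
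$$|\mathring\beta_k+h_k|_\infty\ge|\mathring\beta_k|_\infty-\|h_k\|/\sqrt{\pi_{\min}K}.$$
We may therefore replace $N_{\mathcal W}$ by $N$ at the cost of $\eta\sqrt{sK/\pi_{\min}}\,\|h\|$. Finally, bound $\sum_{k\le s}\langle g_k-v_k,h_k\rangle$ by the Cauchy–Schwarz inequality and use $\|h\|\le2C\sqrt{sK}$. This proves (15).

*Step 3: discretization.* We use Maurey's sampling argument [17]. Fix $\theta>0$ and $\delta\in(0,1/4)$. Suppose that $h\in\mathcal B(C)$ satisfies
$$\|h\|\ge\theta\sqrt{sK},\qquad J(\mathring\beta+h)\le J(\mathring\beta)+\delta s,\qquad\|Xh\|^2\le\delta ns .$$
By Step 1, it suffices to show that, for small $\delta$, w.h.p. no such $h$ exists.

Put $q_k=\min(1,|h_k|_\infty/\delta)$, and construct the blocks of $h'$ independently. With probability $1-q_k$ set $h'_k=0$. Otherwise round $h_k/q_k$ randomly to $\delta^2\mathbb Z^K$ and centre it. With expectations over this construction only,
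$$\mathbb E h'_k=h_k,\qquad|h'_k-h_k|_\infty\le3\delta,\qquad\mathbb E|h'_k-h_k|_\infty^2\le10\delta|h_k|_\infty .$$
Each row of $X$ picks one coordinate from each block. By independence of the blocks,
$$\mathbb E\|X(h'-h)\|^2\le10C\delta ns,\qquad\mathbb E\|h'-h\|^2\le10C\delta sK .$$

The number of nonzero blocks of $h'$ has mean at most $Cs/\delta$. By homogeneity, $\sum_k|h'_k|_\infty$ has mean at most $(1+2\delta)Cs$, and $\sum_{k>s}N(h'_k)$ has mean at most $\sum_{k>s}N(h_k)+O(\delta s)$. These three quantities are sums of independent bounded nonnegative variables, so their variances are $O(s)$ for fixed $\delta$. On the active blocks the penalty changes by $O(\delta s)$.

By Markov's and Chebyshev's inequalities, there is a constant $C_1$ independent of $\delta$ with the following property. For small $\delta$ and large $s$, some outcome $h'$ satisfies $\|Xh'\|^2\le C_1\delta ns$ and belongs to the nonrandom set $\mathcal N$ defined by these conditions:

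- $h'\in\mathcal B(2C)$, $\ \|h'\|\ge\theta\sqrt{sK}/2$ and $J(\mathring\beta+h')\le J(\mathring\beta)+C_1\delta s$;
- $h'$ has at most $2Cs/\delta$ nonzero blocks, each obtained by centring a vector in $\delta^2\mathbb Z^K\cap[-2C,2C]^K$.

We may assume that $\mathcal N$ is nonempty. For fixed $\delta$, $\log|\mathcal N|=O(s\log r+sK)=O(n)$.

*Step 4: conclusion.* By (15), uniformly on $\mathcal N$,
$$\|g'\|\|h'\|-\langle g,h'\rangle\ge\big(\omega\theta/2-C_1\delta-o_P(1)\big)sK .$$
Take $\delta$ with $C_1\delta<\omega\theta/4$. Apply (16) with $\mathcal U=\mathcal N$, the unit sphere as $\mathcal V$, and the matrix $\Gamma^T$. By the symmetry of $g$, w.h.p. $\min_{\mathcal N}\|\Gamma h'\|\ge\omega\theta sK/4$. Lemma 2 with $\psi(x)=x^2$ now yields
$$\min_{h'\in\mathcal N}\frac{\|Xh'\|^2}{ns}\ge\frac{\omega^2\theta^2}{16\alpha}-o_P(1).$$
If also $C_1\delta<\omega^2\theta^2/(16\alpha)$, this excludes w.h.p. the vector found in Step 3. ∎

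### A.6 Proof of Proposition 2

Fix $\theta>0$, and let $\mathcal N$ consist of the $h\in\mathcal G\mathring\beta-\mathring\beta$ with $\|h\|^2\ge\theta sK$. Then $\mathcal N\subset\mathcal B(C)$ for a constant $C$, and $|\mathcal N|\le r^sd^{sK}=e^{O(n)}$. For each $h\in\mathcal N$,
$$\mathbb P\big(\|\tilde Xh\|^2\le\delta\theta ns\big)\le\mathbb P(\chi_n^2\le\delta n)\le(3\delta)^{n/2}.$$
For small $\delta$, a union bound and Lemma 2 give $\min_{\mathcal N}\|Xh\|^2\ge\delta\theta ns/2$ w.h.p. The error $\hat h$ of the estimator satisfies $\|X\hat h\|\le2\|e\|=O_P(\sqrt n)$, so $\hat h\notin\mathcal N$ w.h.p. ∎

## B Gaussian and categorical designs

### B.1 Gordon's inequality

We use Gordon's comparison theorem [9] in the form given in [21, Theorem 3]. Let $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^p$ be compact. Let $\Gamma$, $g\in\mathbb R^p$ and $g'\in\mathbb R^n$ have independent standard normal entries. For every $c\in\mathbb R$,
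$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}u^T\Gamma v<c\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\big\{\|u\|\langle g,v\rangle+\|v\|\langle g',u\rangle\big\}\le c\Big). \tag{16}$$
The dimensions are arbitrary, so the inequality also applies to $\Gamma^T$.

### B.2 Comparison on finite sets

The next proof replaces rows one at a time in a smoothed minimum. This device, and the polynomial approximation of the logarithm, come from [10, 14].

**Lemma 2.** *Let $\mathcal N\subset\mathcal B(C)$ be nonrandom nonempty sets with $\log|\mathcal N|=O(n)$, where $C$ is fixed. Let $\psi$ be continuous with $0\le\psi(x)\le C'e^{|x|}$. Then*
$$\min_{h\in\mathcal N}\frac1n\sum_i\psi\big((Xh)_i/\sqrt s\big)-\min_{h\in\mathcal N}\frac1n\sum_i\psi\big((\tilde Xh)_i/\sqrt s\big)=o_P(1).$$

*Proof.* Put $U_i(h)=(Xh)_i/\sqrt s$, and use tildes for Gaussian counterparts. The variable $U_i(h)$ is a sum over $k$ of independent centred terms bounded by $|h_k|_\infty/\sqrt s$, and $\sum_k|h_k|_\infty^2\le C^2s$. Thus $U_i(h)$ and $\tilde U_i(h)$ are subgaussian with parameter $C$. Both processes have covariance $\langle h,h'\rangle/(sK)$.

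For fixed $m$ and a bounded continuous function $f$ on $\mathbb R^m$,
$$\sup_{h^1,\dots,h^m\in\mathcal B(C)}\Big|\mathbb E f\big(U_i(h^1),\dots,U_i(h^m)\big)-\mathbb E f\big(\tilde U_i(h^1),\dots,\tilde U_i(h^m)\big)\Big|\to0. \tag{17}$$
Indeed, every sequence of tuples has a subsequence along which the covariance matrices converge, and the Lindeberg central limit theorem applies to that subsequence.

Fix $T>0$ and define
$$\mathcal F=-\frac1{Tn}\log\sum_{h\in\mathcal N}\exp\Big(-T\sum_i\psi(U_i(h))\Big).$$
It differs from the minimum by at most $\log|\mathcal N|/(Tn)=O(1/T)$. So it suffices to prove $\mathcal F-\tilde{\mathcal F}=o_P(1)$ for each $T$.

Let $\mathcal F_{-i}$ be the same expression without row $i$. Then
$$\mathcal F-\mathcal F_{-i}=-\frac{\log Y}{Tn},\qquad Y=\sum_h\nu(h)e^{-T\psi(U_i(h))}\in(0,1],$$
where the probability vector $\nu$ depends only on the other rows. Jensen's inequality gives $0\le-\log Y\le T\sum_h\nu(h)\psi(U_i(h))$. Hence $\mathbb E\log^2Y=O(T^2)$ uniformly in $\nu$, for both types of row. By the Efron–Stein inequality, $\mathcal F$ and $\tilde{\mathcal F}$ have variance $O(1/n)$.

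It remains to compare the means. By (17), $\mathbb E Y^m-\mathbb E\tilde Y^m\to0$ for each $m$, uniformly in $\nu$. By the Weierstrass theorem, the same holds with $Y^m$ replaced by $\log\max(Y,\theta)$, for each $\theta\in(0,1)$. Also
$$0\le\log\max(Y,\theta)-\log Y\le\log^2Y/|\log\theta| .$$
Letting $\theta\to0$, we get $\mathbb E\log Y-\mathbb E\log\tilde Y\to0$ uniformly in $\nu$. Replacing one categorical row by a Gaussian row thus changes $\mathbb E\mathcal F$ by $o(1/n)$, whatever the other rows are. Summing over the $n$ replacements completes the proof. ∎

### B.3 Exact fitting by inactive factors

The last lemma is an analogue, for indicator designs, of the quotient property used in compressed sensing [23].

**Lemma 3.** *Let $A$ be a nonrandom set of $r'$ factors with $r'/s\to\infty$. Let $w\in\mathbb R^n$ be independent of the levels of these factors. W.h.p. there is $f\in H^r$, vanishing outside $A$, with*
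$$Xf=w,\qquad|f|_\infty\le\frac4{r'}\Big(\frac{\|w\|}{\sqrt K}+|w|_\infty\sqrt{\log p}\Big).$$

*Proof.* Pair the levels. For $k\in A$ and $j\le K/2$, put
$$I_{jk}=\{i:\ l_{ik}\in\{2j-1,2j\}\},\qquad\xi_{ik}=(-1)^{l_{ik}}.$$
The $\xi_{ik}$ are independent symmetric signs, independent of the sets $I_{jk}$. For $u\in\mathbb R^n$ define
$$\|u\|_I=\sum_{j,k}\|u_{I_{jk}}\|,\qquad[u]=\max_{j,k}\|u_{I_{jk}}\| .$$
For each $k$ the sets $I_{jk}$ partition $\{1,\dots,n\}$. The Cauchy–Schwarz inequality gives
$$r'\langle u,v\rangle\le[v]\,\|u\|_I\qquad(u,v\in\mathbb R^n). \tag{18}$$

If $w$ is fixed with $|w|_\infty=1$, then $\mathbb E\exp\|w_{I_{jk}}\|^2\le\exp(4\|w\|^2/K)$. By scaling, conditioning on $w$ and a union bound, with probability at least $1-1/p$,
$$[w]^2\le4\|w\|^2/K+2|w|_\infty^2\log p. \tag{19}$$
The same bound for the vector $\mathbf 1$ gives $\max|I_{jk}|=O(s)$ w.h.p. We condition on sets $I_{jk}$ with this property.

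Consider
$$Z(u)=\sum_{j,k}\Big|\sum_{i\in I_{jk}}\xi_{ik}u_i\Big| .$$
Its summands are independent, and Khintchine's inequality gives $\mathbb E Z(u)\ge\|u\|_I/\sqrt3$. Put $\zeta_i=\sum_{k\in A}\xi_{ik}$. Symmetrization and the Rademacher contraction principle [12], which removes the absolute values, yield
$$\mathbb E\sup_{\|u\|_I\le1}\big(\mathbb E Z(u)-Z(u)\big)\le2\,\mathbb E\sup_{\|u\|_I\le1}\langle u,\zeta\rangle\le\frac{2\,\mathbb E[\zeta]}{r'},$$
where the last step uses (18).

The $\zeta_i$ are independent and $\mathbb E\exp(\zeta_i^2/(4r'))\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\big([\zeta]^2\big)\le4r'\big(\log p+\max|I_{jk}|\big)=O(r's).$$
The expected supremum is therefore $O(\sqrt{s/r'})\to0$. By Markov's inequality, w.h.p. $Z(u)\ge\|u\|_I/2$ for all $u$.

Now $Z$ is the support function of the compact convex set of vectors $Xf$, where $f$ vanishes outside $A$ and $f_{2j,k}=-f_{2j-1,k}\in[-1,1]$. Such $f$ lie in $H^r$. By (18), $\langle u,w\rangle\le2[w]Z(u)/r'$ for all $u$. Hence $w$ belongs to $2[w]/r'$ times this set, and (19) completes the proof. ∎
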